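# A SHORT CONVERGENCE PROOF FOR THE SHRINKING PROJECTION METHOD OF PROXIMAL-TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Liou's strong convergence theorem for a generalized equilibrium problem, a maximal monotone operator and two relatively nonexpansive mappings with a common solution in a uniformly smooth and uniformly convex Banach space. All parameters allowed in that theorem are covered. One chain of inequalities gives the convergence of all the iterates, and one comparison with a resolvent shows that the limit solves both monotone problems. Beyond textbook facts, we quote only the two classical theorems that make the implicit steps solvable. We also insert a projection which makes the algorithm well defined and changes nothing when the original algorithm is defined.

*2020 Mathematics Subject Classification*: 47J25, 47H05, 47H09, 49J40.

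*Key words and phrases*: Shrinking projection method, Generalized equilibrium problem, Monotone operator, Relatively nonexpansive mapping, Strong convergence.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex set in a uniformly smooth and uniformly convex real Banach space $E$. The duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. Following Alber [1], put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,$$

and write $\Pi_Kx$ for the unique minimizer of $\phi(\cdot,x)$ on a set $K$, when there is one.

Let $A:C\to E^*$ be $\alpha$-inverse-strongly monotone for some $\alpha>0$, that is, $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. In particular, $A$ is monotone and continuous. Let $f:C\times C\to\mathbb R$ satisfy, for all $x,y,z\in C$,

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
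- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

The generalized equilibrium problem asks for a point of

$$EP=\{u\in C: f(u,y)+\langle y-u,Au\rangle\ge0,\ \forall y\in C\}.\tag{1.1}$$

It is an equilibrium problem when $A=0$ and a variational inequality when $f=0$.

The shrinking projection method is due to Takahashi, Takeuchi and Kubota [16]. Liou [10] combined it with the proximal-type step of Solodov and Svaiter [14] and Kamimura and Takahashi [8], and obtained the following theorem.

**Theorem 1.1.** (see [10, Theorem 3.1]). *Let $T:E\to2^{E^*}$ be maximal monotone, and let $S,\widetilde S:C\to C$ be relatively nonexpansive, with $S$ uniformly continuous. Assume that*

$$\Omega:=EP\cap F(S)\cap F(\widetilde S)\cap T^{-1}0\neq\emptyset.$$

*Starting from $x_0\in C_0=C$, let $\{x_n\}$ be generated by*

$$\begin{cases}
0=v_n+\frac1{r_n}(J\widetilde x_n-Jx_n),\quad v_n\in T\widetilde x_n,\\
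u_n\in C,\quad f(u_n,y)+\langle y-u_n,Au_n\rangle+\frac1{r_n}\langle y-u_n,Ju_n-J\widetilde x_n\rangle\ge0,\ \forall y\in C,\\
z_n=J^{-1}(\alpha_nJu_n+(1-\alpha_n)JSu_n),\\
y_n=J^{-1}(\beta_nJu_n+(1-\beta_n)J\widetilde Sz_n),\\
C_{n+1}=\{v\in C_n:\phi(v,y_n)\le\beta_n\phi(v,u_n)+(1-\beta_n)\phi(v,z_n)\le\phi(v,\widetilde x_n),\\
\qquad\qquad\qquad\quad\langle v-\widetilde x_n,v_n\rangle\le0\},\\
D_{n+1}=\{v\in C:\langle v-x_n,Jx_0-Jx_n\rangle\le0\},\\
x_{n+1}=\Pi_{C_{n+1}\cap D_{n+1}}x_0,
\end{cases}\tag{1.2}$$

*where $r_n>0$ and $\alpha_n,\beta_n\in[0,1]$. If $r_n$, $\alpha_n(1-\alpha_n)$ and $\beta_n(1-\beta_n)$ have positive lower limits, then $x_n\to\Pi_\Omega x_0$.*

The expression $\widetilde Sz_n$ presupposes $z_n\in C$, which can fail (Remark 3.1). We shall use $\widetilde S\Pi_Cz_n$ instead, projecting back to $C$ as in [11]. Every sequence generated by (1.2) is also generated by the amended algorithm.

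The proof in [10] compares each auxiliary sequence with $x_{n+1}$, identifies the weak cluster points, and concludes by the Kadec-Klee property. Two more economical methods are known for related algorithms. The first shows that $\{x_n\}$ is a Cauchy sequence and then estimates the residuals using the uniform continuity of $J$ and $J^{-1}$ on bounded sets; see [2, 12, 15] and, recently, [19]. The second, due to Kimura and Takahashi [9], is the closest to ours. It obtains the limit from a theorem on projections onto Mosco convergent sets (see [7, 18]) and inserts that limit into the inequalities defining $C_n$. In either method, an equilibrium constraint needs further work: Minty's line-segment argument as in [10, 17, 19], or the maximal monotonicity theory of [3].

Our aim is a proof that needs none of these tools. Any point $p$ common to a nested sequence of sublevel sets satisfies a single chain of inequalities, (3.4) below. This chain forces all the iterates to converge to $p$ at once, and the choice of $p$ already gives its minimizing property. Comparison with one resolvent at $p$ then treats $T$ and the equilibrium problem together. Even the closedness and convexity of the solution sets are not required as input.

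Several ideas are borrowed. Testing against a point of $\bigcap_nC_n$ comes from [9], the operator $B$ of Section 2 from Aoyama, Kimura and Takahashi [3], and the half-spaces $H(x,u)$ from [4, 14]. Lemma 2.1 is a one-point relative of a lemma in [8]. Lemma 2.3(ii) adapts the classical argument that a range condition implies maximality. The contribution is the reduction of the whole theorem to these elementary steps, each of which is proved below.

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence.

## 2. PRELIMINARIES

We use the following textbook facts; see [6]. The space $E$ is reflexive, $E^*$ is uniformly convex, $J$ is a bijection, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$. In a uniformly convex space, $\|a_n\|\to\|p\|$ and $\|p+a_n\|\to2\|p\|$ imply $a_n\to p$. Clearly

$$\phi(x,y)\ge(\|x\|-\|y\|)^2.\tag{2.1}$$

A mapping $S:C\to C$ with fixed point set $F(S)$ is *relatively nonexpansive* if $\phi(w,Sx)\le\phi(w,x)$ for $w\in F(S)$ and $x\in C$, and if $p\in F(S)$ whenever $a_n\in C$, $a_n\rightharpoonup p$ and $a_n-Sa_n\to0$. An operator $M:E\to2^{E^*}$ is *monotone* if $\langle x-y,x^*-y^*\rangle\ge0$ for $x^*\in Mx$ and $y^*\in My$. It is *maximal monotone* if it also has no proper monotone extension.

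**Lemma 2.1.** *For $p,a_n\in E$, we have $\phi(p,a_n)\to0$ if and only if $Ja_n\to Jp$. In that case $a_n\to p$.*

*Proof.* If $Ja_n\to Jp$, then $\phi(p,a_n)=\|p\|^2-2\langle p,Ja_n\rangle+\|Ja_n\|^2\to0$. Conversely, let $\phi(p,a_n)\to0$. By (2.1), $\|a_n\|\to\|p\|$, so we may assume $p\ne0$. It also follows that $\langle p,Ja_n\rangle\to\|p\|^2$. Thus $\langle p+a_n,Ja_n\rangle$ and $\langle p,Jp+Ja_n\rangle$ tend to $2\|p\|^2$, which forces $\|p+a_n\|$ and $\|Jp+Ja_n\|$ to tend to $2\|p\|$. Now apply the uniform convexity of $E$ and $E^*$. ∎

For $x,u\in E$, set

$$H(x,u)=\{v\in E:\langle v-u,Jx-Ju\rangle\le0\}.$$

Expanding $\phi$ gives $\phi(v,u)+\phi(u,x)-\phi(v,x)=2\langle v-u,Jx-Ju\rangle$. Hence

$$v\in H(x,u)\quad\Longrightarrow\quad\phi(v,u)\le\phi(v,x)-\phi(u,x)\le\phi(v,x).\tag{2.2}$$

Taking $v=x$ and applying Lemma 2.1 to a constant sequence, we get

$$x\in H(x,u)\quad\Longrightarrow\quad u=x.\tag{2.3}$$

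The function $\phi(\cdot,x)$ is continuous, strictly convex and coercive, so $\Pi_Kx$ exists for every nonempty closed convex $K$. Its derivative at $u$ is $2(Ju-Jx)$, so the first-order condition for a minimum reads

$$K\subset H(x,\Pi_Kx).\tag{2.4}$$

The next lemma contains the two existence theorems that we quote. They say that the implicit steps of (1.2) can be carried out.

**Lemma 2.2.** *Let $C$ be a nonempty closed convex subset of a reflexive, strictly convex and smooth Banach space $E$. Let $x\in E$ and $r>0$.*

(i) (see [13]). *If $T:E\to2^{E^*}$ is maximal monotone, then $Jx\in Ju+rTu$ for some $u\in E$.*

(ii) (see [5], and [17] for this form). *If $g:C\times C\to\mathbb R$ satisfies (A1)-(A4), then some $u\in C$ satisfies $g(u,y)+\frac1r\langle y-u,Ju-Jx\rangle\ge0$ for all $y\in C$.*

Since $A$ is monotone and continuous, $g(u,y)=f(u,y)+\langle y-u,Au\rangle$ satisfies (A1)-(A4). Define

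$$Bu=\{u^*\in E^*:g(u,y)\ge\langle y-u,u^*\rangle,\ \forall y\in C\}$$

for $u\in C$, and $Bu=\emptyset$ otherwise. Then $B^{-1}0=EP$. Moreover, $B$ is monotone, because $u^*\in Bu$ and $v^*\in Bv$ give

$$\langle u-v,u^*-v^*\rangle\ge-g(u,v)-g(v,u)\ge0.$$

**Lemma 2.3.** *Let $M$ be either $B$ or a maximal monotone operator.*

(i) *For $x\in E$ and $r>0$ there is a unique $u=:Q^M_rx$ with $\frac1r(Jx-Ju)\in Mu$, and $M^{-1}0\subset H(x,u)$.*

(ii) *If $a_n^*\in Ma_n$, $a_n\to p$ and $a_n^*\to0$, then $0\in Mp$.*

*Proof.* (i) Existence is Lemma 2.2. If $u,u'$ are two solutions, monotonicity gives $u\in H(u,u')$, so $u=u'$ by (2.3). If $0\in Mw$, monotonicity gives $w\in H(x,u)$.

(ii) Put $q=Q_1^Mp$. Monotonicity gives $\langle a_n-q,\,Jp-Jq-a_n^*\rangle\le0$, and in the limit $p\in H(p,q)$. Thus $q=p$ by (2.3), and $0=Jp-Jq\in Mp$. ∎

## 3. MAIN RESULTS

In this section $E,C,A,f$ are as in Section 1, $T$ is maximal monotone, and $S,\widetilde S:C\to C$ are relatively nonexpansive. Let $r_n>0$, $\alpha_n,\beta_n\in[0,1]$ and $x_0\in C_0=C$. In the notation of Section 2, algorithm (1.2) with $\widetilde S\Pi_Cz_n$ in place of $\widetilde Sz_n$ is

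$$\begin{cases}
\widetilde x_n=Q^T_{r_n}x_n,\qquad u_n=Q^B_{r_n}\widetilde x_n,\\
Jz_n=\alpha_nJu_n+(1-\alpha_n)JSu_n,\qquad \widetilde z_n=\Pi_Cz_n,\\
Jy_n=\beta_nJu_n+(1-\beta_n)J\widetilde S\widetilde z_n,\\
C_{n+1}=\{v\in C_n\cap H(x_n,\widetilde x_n):\\
\qquad\qquad\phi(v,y_n)\le\beta_n\phi(v,u_n)+(1-\beta_n)\phi(v,z_n)\le\phi(v,\widetilde x_n)\},\\
D_{n+1}=C\cap H(x_0,x_n),\qquad x_{n+1}=\Pi_{C_{n+1}\cap D_{n+1}}x_0.
\end{cases}\tag{3.1}$$

**Lemma 3.1.** *If $\Omega\ne\emptyset$, then (3.1) is well defined. Each $C_n$ is closed and convex, $\Omega\subset C_n$, and $x_n=\Pi_{C_n}x_0$.*

*Proof.* The assertions about $C_n$ and $x_n$ hold for $n=0$. Assume them for $n$. The points $\widetilde x_n$ and $u_n\in C$ exist by Lemma 2.3(i). The terms $\|v\|^2$ cancel in the inequalities defining $C_{n+1}$, so this set is closed and convex.

Let $w\in\Omega$. By Lemma 2.3(i) and (2.4), $w$ lies in $H(x_n,\widetilde x_n)$, $H(\widetilde x_n,u_n)$ and $H(z_n,\widetilde z_n)$. Since $\phi(w,x)$ is a convex function of $Jx$, relative nonexpansiveness and (2.2) give

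$$\begin{aligned}
\phi(w,z_n)&\le\alpha_n\phi(w,u_n)+(1-\alpha_n)\phi(w,Su_n)\le\phi(w,u_n)\le\phi(w,\widetilde x_n),\\
\phi(w,y_n)&\le\beta_n\phi(w,u_n)+(1-\beta_n)\phi(w,\widetilde S\widetilde z_n)\\
&\le\beta_n\phi(w,u_n)+(1-\beta_n)\phi(w,z_n)\le\phi(w,\widetilde x_n).
\end{aligned}$$

Hence $\Omega\subset C_{n+1}$. Finally, $C_{n+1}\subset C_n\subset D_{n+1}$ by (2.4), so $x_{n+1}=\Pi_{C_{n+1}}x_0$. ∎

**Theorem 3.1.** *Let $E$ be uniformly smooth and uniformly convex, let $\Omega\ne\emptyset$, and suppose that*

$$\liminf_{n\to\infty}r_n>0,\qquad\limsup_{n\to\infty}\alpha_n<1,\qquad\liminf_{n\to\infty}\beta_n(1-\beta_n)>0.\tag{3.2}$$

*Then the sequence $\{x_n\}$ of (3.1) converges strongly to $\Pi_\Omega x_0$.*

*Proof.* By Lemma 3.1, the numbers $\phi(x_n,x_0)=\min_{C_n}\phi(\cdot,x_0)$ increase to a limit $\ell\le\inf_\Omega\phi(\cdot,x_0)$. The sets $\{v\in C_n:\phi(v,x_0)\le\ell\}$ are nonempty, bounded, closed, convex and decreasing. By reflexivity they have a common point. Let $p$ be any such point, so that

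$$p\in\bigcap_nC_n,\qquad\phi(p,x_0)\le\ell\le\inf_{w\in\Omega}\phi(w,x_0).\tag{3.3}$$

**Step 1.** We claim that $x_n,\widetilde x_n,u_n,z_n,\widetilde z_n,y_n$ all tend to $p$, and that their images under $J$ tend to $Jp$.

Indeed, $p\in C_{n+1}\subset H(x_n,\widetilde x_n)\cap H(x_0,x_n)$. The definition of $C_{n+1}$ and (2.2) therefore give

$$\begin{aligned}
\phi(p,y_n)&\le\beta_n\phi(p,u_n)+(1-\beta_n)\phi(p,z_n)\\
&\le\phi(p,\widetilde x_n)\le\phi(p,x_n)\le\ell-\phi(x_n,x_0)\to0.
\end{aligned}\tag{3.4}$$

Both $\beta_n$ and $1-\beta_n$ are eventually bounded away from $0$. Also $\phi(p,\widetilde z_n)\le\phi(p,z_n)$ by (2.4) and (2.2). Thus Lemma 2.1 applies to all six sequences.

**Step 2.** We claim that $p\in\Omega$.

Indeed, by Step 1 and (3.2), the elements

$$\frac{Jx_n-J\widetilde x_n}{r_n}\in T\widetilde x_n,\qquad\frac{J\widetilde x_n-Ju_n}{r_n}\in Bu_n$$

tend to $0$. Lemma 2.3(ii) gives $p\in T^{-1}0$ and $p\in B^{-1}0=EP$. Likewise, for large $n$,

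$$JSu_n=Ju_n+\frac{Jz_n-Ju_n}{1-\alpha_n}\to Jp,\qquad J\widetilde S\widetilde z_n=Ju_n+\frac{Jy_n-Ju_n}{1-\beta_n}\to Jp.\tag{3.5}$$

Hence $Su_n\to p$ and $\widetilde S\widetilde z_n\to p$ by Lemma 2.1. Since $u_n\to p$ and $\widetilde z_n\to p$, relative nonexpansiveness gives $p\in F(S)\cap F(\widetilde S)$. This proves the claim.

By (3.3), $p$ now minimizes $\phi(\cdot,x_0)$ on $\Omega$. Every minimizer then satisfies (3.3), and so equals $\lim x_n$ by Step 1. Therefore $x_n\to p=\Pi_\Omega x_0$. ∎

**Corollary 3.1.** *Theorem 1.1 holds, with or without the uniform continuity of $S$.*

*Proof.* Whenever (1.2) is defined, $z_n\in C$, so $\widetilde z_n=z_n$ and (1.2) coincides with (3.1). Moreover, $\liminf\alpha_n(1-\alpha_n)>0$ implies $\limsup\alpha_n<1$. ∎

Uniform continuity of $S$ is assumed in [10], but the proof there does not use it either. The following remarks are not needed for the proof above.

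**Remark 3.1.** The point $z_n$ can leave $C$. In $\mathbb R^2$ with the $\ell^4$ norm, let $C$ be the segment joining the basis vectors $e_1$ and $e_2$. Take $T,A,f$ identically zero, $S=\widetilde S\equiv e_2$, $x_0=e_1$ and $\alpha_0=\frac12$. Then $\Omega=\{e_2\}$, $u_0=e_1$ and $Jz_0=(\frac12,\frac12)$. Hence $z_0=(2^{-1/2},2^{-1/2})\notin C$, and $\widetilde Sz_0$ is undefined.

**Remark 3.2.** The closedness and convexity of $\Omega$ follow from Theorem 3.1. If $x_0$ is chosen in the closed convex hull of $\Omega$, then $x_0\in C_n$ for all $n$. Thus $x_n=x_0$ for all $n$, and so $x_0\in\Omega$.

## 4. APPLICATIONS

The same argument gives [10, Theorem 4.1] without first proving that resolvents are relatively nonexpansive.

**Theorem 4.1.** *Let $E,A,f$ be as in Section 1, with $C=E$, and let $r>0$. Let $T,U,\widetilde U:E\to2^{E^*}$ be maximal monotone, and assume that*

$$\Omega'=EP\cap U^{-1}0\cap\widetilde U^{-1}0\cap T^{-1}0\ne\emptyset.$$

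*If (3.2) holds, then the sequence $\{x_n\}$ of (3.1), with $S=Q_r^U$ and $\widetilde S=Q_r^{\widetilde U}$, converges strongly to $\Pi_{\Omega'}x_0$.*

*Proof.* By Lemma 2.3(i) and (2.2), neither $S$ nor $\widetilde S$ increases $\phi(w,\cdot)$ for $w\in\Omega'$. Hence Lemma 3.1 and the proof of Theorem 3.1 through (3.5) apply with $\Omega'$ in place of $\Omega$. In particular, $Su_n\to p$, and the elements $\frac1r(Ju_n-JSu_n)\in U(Su_n)$ tend to $0$. Lemma 2.3(ii) gives $0\in Up$. The same argument with $\widetilde z_n$ gives $0\in\widetilde Up$. Thus $p\in\Omega'$, and (3.3) identifies $p$ as before. ∎
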